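# Asynchronous stochastic approximations with biased errors and arbitrary clocks: stability and the sharp amplification of bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-agent learning, each agent updates its parameter on its own clock, using a gradient estimate whose error need not vanish. Existing guarantees for such schemes require nearly synchronized clocks or a max-norm contraction. We analyze the asynchronous approximate policy gradient recursion (A2PG), assuming about the clocks only that every agent updates infinitely often. For strongly convex objectives, the iterates are stable under every bounded bias. However, the bias can be amplified exponentially in the number $d$ of agents, for every condition number $\kappa>1$. For quadratic objectives, we show that the worst-case amplification is $\Theta_d(\kappa^{(d-2)/2})$. We also show that its growth rate per agent is $1+\Theta((\kappa-1)^2)$ as $\kappa\to1$, and $\Theta(\sqrt{\kappa/\log\kappa})$ as $\kappa\to\infty$. Finally, for generic nonconvex objectives with weight decay, a small bias $\epsilon$ confines the limiting set to an $O(\epsilon)$ neighborhood of one critical point, uniformly over all clocks.

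## 1 Introduction

Reinforcement learning with function approximation produces gradient estimates with persistent errors. On a single clock, the effect of these errors is well understood. If the objective is $\mu$-strongly convex and each of its $d$ partial derivatives is wrong by at most $\epsilon$, the iterates end within $\sqrt d\,\epsilon/\mu$ of the minimizer. **This paper determines what replaces that bound when the agents' clocks are unrelated.**

### 1.1 Motivation, relevant literature and contributions

Ramaswamy, Bhatnagar and Quevedo [1] asked how biased errors affect the stability and the limiting set of asynchronous stochastic approximations. Their answer rests on two hypotheses. First, the step-sizes are balanced as in Borkar [2], so that all agents asymptotically move at the same speed. Second, their assumption (S5) keeps the iterates within a bounded distance of a projected copy of the algorithm.

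Later stability theorems dispense with (S5), but keep balanced clocks (Yu, Wan and Sutton [3]) or a common clock (Redder, Ramaswamy and Karl [4]). Tsitsiklis [5] proves stability under arbitrary clocks for max-norm contractions. For gradient schemes this is a diagonal dominance condition, which strong convexity does not provide. The bias bounds of Tadić and Doucet [6] and of Ramaswamy and Bhatnagar [7] are synchronous.

The closest work on arbitrary update orders is deterministic. Hendrickx and Gerencsér [8] study trajectories along which every coordinate decreases a convex energy. Bias destroys this monotonicity. Meshulam [9] shows that arbitrary products of projections onto finitely many affine subspaces have bounded orbits. Güntürk and Thao [10] bound the length of orbits of relaxed projections. These are counterparts of our upper bound for noiseless quadratic problems. We know of no earlier result that identifies the size of the amplification.

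Let $\Gamma(d,\kappa)\,\epsilon/\mu$ be the worst-case limiting error over quadratic objectives of condition number at most $\kappa$. Our contributions are as follows.

1. **Stability (Theorem 1).** For strongly convex objectives, A2PG is stable under arbitrary clocks and every bounded bias, with an explicit bound on its limiting set. Neither balance nor (S5) is needed.

2. **The amplification law (Theorem 2, the main result).** For all $d\ge2$ and $\kappa>1$,
$$c_d\,\kappa^{(d-2)/2}\le\Gamma(d,\kappa)\le d\,\kappa^{(d-2)/2}.$$
For fixed $\kappa$, the growth in $d$ is exponential, and we determine its rate up to absolute constants. The lower bounds persist when all agents have the same asymptotic update frequency.

3. **Nonconvex objectives (Theorem 3).** For generic smooth objectives with weight decay, the limiting error is $O(\epsilon)$ under all clocks. At a local minimum it obeys the quadratic bound, to first order in $\epsilon$.

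### 1.2 Tool set

The upper bounds use a Lyapunov function that is a maximum over all coalitions of agents. It is related in spirit to the inductions over intersections of subspaces in [9, 10]. Noise is removed with the auxiliary process and running-maximum scaling of [5].

The lower bounds use a ratchet, in which a coalition repeatedly reverses the partial derivative seen by one further agent. The nonconvex analysis uses a variant of Sard's theorem, whose role in the synchronous case is explained in [6].

### 1.3 Policy gradient with arbitrary clocks

For an objective $F:\mathbb R^d\to\mathbb R$, the A2PG recursion of [1] is
$$x_{n+1}(i)=x_n(i)-\alpha_n(i)\big[\partial_iF(x_n^i)+\epsilon_n(i)+M_{n+1}(i)\big].\tag{1}$$
Here:

- $\alpha_n(i)=a(\nu(n,i))\,I(i\in Y_n)$, where $Y_n$ is the set of active agents and $\nu(n,i)$ counts the updates of agent $i$ before time $n$.
- $x_n^i=(x_{n-\tau_{1i}(n)}(1),\dots,x_{n-\tau_{di}(n)}(d))$ is the delayed information held by agent $i$, with $0\le\tau_{ji}(n)\le n$.
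- $\epsilon_n$ is the approximation error and $M_{n+1}$ is the sampling noise.

### 1.4 Organization

Sections 2 and 3 give notation and assumptions. Sections 4 and 5 prove the upper bounds and stability. Section 6 proves the amplification law. Sections 7 and 8 treat nonconvex objectives, and Section 9 concludes.

## 2 Definitions and notations

**[Norms]** $\|\cdot\|$ is the Euclidean norm and $\|x\|_A^2=x^TAx$. We write $[d]=\{1,\dots,d\}$ and $S+j=S\cup\{j\}$. The vector $\nabla_SF$ collects the partial derivatives indexed by $S$.

**[Hadamard ratio]** For positive definite $A$, $\mathcal H(A)=\big(\prod_iA_{ii}\big)/\det A$. Hadamard's inequality gives $\mathcal H(A)\ge1$.

**[Specht ratio]** For $\kappa>1$,
$$\mathrm{Sp}(\kappa)=\frac{(\kappa-1)\,\kappa^{1/(\kappa-1)}}{e\log\kappa}.$$
Specht's inequality [11] states that the arithmetic mean of numbers in $[\mu,\kappa\mu]$ is at most $\mathrm{Sp}(\kappa)$ times their geometric mean. We have $\mathrm{Sp}(\kappa)-1\sim(\kappa-1)^2/8$ as $\kappa\to1$, and $\mathrm{Sp}(\kappa)\sim\kappa/(e\log\kappa)$ as $\kappa\to\infty$.

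**[$\epsilon$-path]** An $\epsilon$-path of $F$ is a locally absolutely continuous curve $z$ satisfying, almost everywhere,
$$\dot z_i(t)=-\lambda_i(t)\big[\partial_iF(z(t))+e_i(t)\big],\qquad i\in[d],\tag{2}$$
with locally integrable $\lambda_i\ge0$ and $|e_i|\le\epsilon$. It is *complete* if it is defined on a half-line and $\int\lambda_i=\infty$ for every $i$.

**[Partial minimum]** Let $F$ be strongly convex and $C^1$. Then $x^S$ denotes the minimizer of $F$ among points that agree with $x$ outside $S$, and $F_S(x)=F(x^S)$. The function $F_S$ is $C^1$, with $\nabla F_S(x)=\nabla F(x^S)$, and does not depend on the coordinates in $S$. Note that $F_\emptyset=F$ and $F_{[d]}=F(x^*)$, where $x^*$ is the minimizer of $F$.

## 3 Assumptions

Let $\{\mathcal F_n\}$ be a filtration to which $x_n$, $Y_n$ and $M_n$ are adapted. Put $R_n=1+\max_{m\le n}\|x_m\|$. The following conditions hold almost surely.

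**(A1)** $\limsup_n\|\epsilon_n\|_\infty\le\epsilon$, for a constant $\epsilon\ge0$.

**(A2)** The deterministic step-sizes $a(n)>0$ satisfy $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$. Every agent is active infinitely often.

**(A3)** $\sum_{m=n-\tau_{ji}(n)}^{n-1}\alpha_m(j)\to0$ for all $i,j$.

**(A4)** $E[M_{n+1}\mid\mathcal F_n]=0$ and $E[\|M_{n+1}\|^2\mid\mathcal F_n]\le K_0R_n^2$, for a constant $K_0$.

Assumption (A3) is the delay condition of [4], read on the sender's clock. It covers all bounded delays and permits unbounded ones. No assumption compares the update frequencies of two agents.

**Outline of the analysis.** We first bound $\epsilon$-paths. We then show that (1) follows such a path, up to errors that are small relative to $R_n$. Because the path bound is linear in $\epsilon$, those errors can be absorbed.

## 4 Convergence analysis

Until the end of Section 5.1, $F$ is $\mu$-strongly convex with $L$-Lipschitz gradient unless stated otherwise. Put
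$$\kappa=\frac L\mu>1,\qquad \beta=\sqrt{1+\frac{(\kappa-1)^2}{\kappa+3}}\le\sqrt\kappa,\qquad B_k=\sum_{l=0}^{k-1}\beta^l.$$

### 4.1 Analysis without noise and delays

**Lemma 1.** *Suppose that for all $S\subset[d]$ and $j\notin S$ there are numbers $p=p_{Sj}>0$ and $q=q_{Sj}\ge0$ such that, everywhere,*
$$2p\,(F_S-F_{S+j})\le(\partial_jF_S)^2,\qquad(\partial_jF-\partial_jF_S)^2\le2q\,(F-F_S).\tag{3}$$
*Let the numbers $r_S\ge0$ satisfy*
$$\sqrt p\;r_{S+j}>\sqrt{p+q}\;r_S+\epsilon.\tag{4}$$
*Then $F$ rises by at most $r_{[d]}^2/2$ along any $\epsilon$-path. Along a complete $\epsilon$-path, $\limsup_tF(z(t))\le F(x^*)+r_{[d]}^2/2$.*

*Proof.* Define
$$V(x)=\max_{S\subseteq[d]}\big\{F_S(x)+r_S^2/2\big\}.$$
Suppose that $S$ attains the maximum at $x$, and let $j\notin S$. Comparing $S$ with $\emptyset$ and with $S+j$ gives
$$2(F-F_S)\le r_S^2,\qquad 2(F_S-F_{S+j})\ge r_{S+j}^2-r_S^2 .$$
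Squaring (4) gives $p(r_{S+j}^2-r_S^2)>(\sqrt q\,r_S+\epsilon)^2$. Hence, by (3),
$$|\partial_jF_S(x)|>|\partial_jF(x)-\partial_jF_S(x)|+\epsilon.\tag{5}$$
So $\partial_jF+e_j$ has the sign of $\partial_jF_S$. Whenever $S$ attains the maximum along an $\epsilon$-path, we therefore have
$$\frac d{dt}F_S(z)=-\sum_{j\notin S}\lambda_j\,\partial_jF_S\,(\partial_jF+e_j)\le0.\tag{6}$$
At almost every $t$, the derivative of $V(z(t))$ equals that of a maximizing term. Thus $V$ is nonincreasing along the path. The first claim follows, since $F\le V\le F+r_{[d]}^2/2$.

Now let $z$ be complete. It is bounded, and $V$ takes a single value $v$ on its limiting set $\Omega$. Choose a point of $\Omega$, and a set $S$ that attains the maximum there.

Increase the one constant $r_S^2/2$ by $\theta>0$, small enough to preserve (4). The new maximum is also nonincreasing along $z$, so it is constant on $\Omega$. Its value there is $v+\theta$, while all terms other than the $S$-term are at most $v$. Hence $S$ attains the original maximum at every point of $\Omega$.

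By compactness, (5) then holds at $z(t)$ with a fixed margin $\eta>0$, for all large $t$ and all $j\notin S$. The derivative in (6) is at most $-\eta^2\sum_{j\notin S}\lambda_j$. Since $F_S$ is bounded below, completeness forces $S=[d]$. Thus $F\le v=F(x^*)+r_{[d]}^2/2$ on $\Omega$. ∎

**Proposition 1.** *The conclusions of Lemma 1 hold with $r_{[d]}=\epsilon B_d/\sqrt\mu$. If $F$ is quadratic with Hessian $A$, they also hold with*
$$r_{[d]}=\epsilon\sqrt{\mathcal H(A)}\sum_iA_{ii}^{-1/2}.$$

*Proof.* Fix $\epsilon'>\epsilon$. The function $F_S$ is $\mu$-strongly convex in coordinate $j$, so we may take $p=\mu$.

To find $q$, put $G=F-\frac\mu2\|\cdot\|^2$, $u=x-x^S$ and $\Delta=\nabla G(x)-\nabla G(x^S)$. Since $u_j=0$, we have $\Delta_j=\partial_jF(x)-\partial_jF_S(x)$. The function $G$ is convex with $(L-\mu)$-Lipschitz gradient, and $\langle\nabla F(x^S),u\rangle=0$. The standard inequalities for such functions [12, Theorem 2.1.5] give
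$$\|\Delta\|^2\le(L-\mu)\langle\Delta,u\rangle,\qquad F-F_S\ge\frac\mu2\|u\|^2+\frac{\|\Delta\|^2}{2(L-\mu)}.$$
The first says that $\|\Delta-\frac{L-\mu}2u\|\le\frac{L-\mu}2\|u\|$, so $|\Delta_j|\le\frac{L-\mu}2\|u\|$. Substituting in the second gives
$$F-F_S\ge\frac{L+3\mu}{2(L-\mu)^2}\,\Delta_j^2 .$$
So (3) holds with $q=(L-\mu)^2/(L+3\mu)$, and $(p+q)/p=\beta^2$. The numbers $r_S=\epsilon'B_{|S|}/\sqrt\mu$ satisfy (4).

For a quadratic, let $A_S$ be the principal submatrix on $S$. Take
$$q=A_{jS}A_S^{-1}A_{Sj},\qquad p=A_{jj}-q=\det A_{S+j}/\det A_S .$$
The first inequality in (3) is then an equality. The second is the Cauchy–Schwarz inequality $(A_{jS}u_S)^2\le q\,u_S^TA_Su_S$. Put
$$r_S=\epsilon'\sqrt{\mathcal H(A_S)}\sum_{i\in S}A_{ii}^{-1/2},\qquad \mathcal H(A_\emptyset)=1.$$
Since $\mathcal H(A_{S+j})=\mathcal H(A_S)A_{jj}/p$,
$$\sqrt p\,r_{S+j}=\sqrt{p+q}\;r_S+\epsilon'\sqrt{\mathcal H(A_S)},$$
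which gives (4). In both cases, let $\epsilon'\downarrow\epsilon$. ∎

### 4.2 Extension to noise and delays

**Lemma 2.** *Assume (A1)–(A4), with $F$ not necessarily convex. Suppose that $\nabla F$ is Lipschitz, or that it is locally Lipschitz and the iterates are almost surely bounded. Then almost surely there is a curve $z$ satisfying (2), with $\lambda_i=\alpha_n(i)$ on $[n,n+1)$, such that*
$$\|x_n-z(n)\|=o(R_n),\qquad\sup_{n\le t<n+1}\|e(t)\|_\infty\le\epsilon+o(R_n).$$

*Proof.* Define $\xi_0=0$ and
$$\xi_{n+1}(i)=(1-\alpha_n(i))\,\xi_n(i)-\alpha_n(i)M_{n+1}(i).$$
The series $\sum_n\alpha_n(i)M_{n+1}(i)/R_n$ is an $L^2$-bounded martingale, so it converges almost surely. Choose $N$ with $\alpha_n(i)<1$ for $n\ge N$. Then $P_n=\prod_{m=N}^n(1-\alpha_m(i))^{-1}$ increases to infinity, and
$$P_n\,\xi_{n+1}(i)=\xi_N(i)-\sum_{m=N}^nP_mR_m\,\frac{\alpha_m(i)M_{m+1}(i)}{R_m}.$$
Kronecker's lemma with weights $P_nR_n$ gives $\xi_n=o(R_n)$.

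Let $z$ interpolate the points $z(n)=x_n-\xi_n$ linearly. Then
$$z_i(n+1)-z_i(n)=-\alpha_n(i)\big[\partial_iF(x_n^i)+\epsilon_n(i)-\xi_n(i)\big]=O(\alpha_n(i)R_n).$$
Assumptions (A2) and (A3) imply that $n-\tau_{ji}(n)\to\infty$. Summing the increments over the delay window and using (A3), we get $\|x_n^i-z(t)\|=o(R_n)$ uniformly for $t\in[n,n+1]$. So (2) holds with
$$e_i(t)=\epsilon_n(i)-\xi_n(i)+\partial_iF(x_n^i)-\partial_iF(z(t))=\epsilon_n(i)+o(R_n).\qquad∎$$

## 5 Stability analysis

### 5.1 Stability theorem

**Theorem 1.** *Let $F$ be $\mu$-strongly convex with $L$-Lipschitz gradient, and assume (A1)–(A4). Then, almost surely, $\sup_n\|x_n\|<\infty$ and*
$$\limsup_n\|x_n-x^*\|\le\frac\epsilon\mu\,(1+\beta+\dots+\beta^{d-1}).\tag{7}$$
*If $F$ is quadratic with Hessian $A$, then also*
$$\limsup_n\|x_n-x^*\|_A\le\epsilon\sqrt{\mathcal H(A)}\sum_iA_{ii}^{-1/2}.\tag{8}$$

*Proof.* Put $C=B_d/\mu$ and $\theta=1/(2C+2)$. By Lemma 2 there is a sample path dependent $N$ such that, for all $n\ge N$, we have $\|x_n-z(n)\|\le\theta R_n$, and $z$ is an $(\epsilon+\theta R_n)$-path on $[N,n]$.

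Proposition 1 and strong convexity give
$$\|z(m)-x^*\|\le\sqrt{2\big(F(z(N))-F(x^*)\big)/\mu}+C(\epsilon+\theta R_n),\qquad N\le m\le n.$$
Hence $R_n\le C'+(C+1)\theta R_n=C'+R_n/2$, with $C'$ independent of $n$. This proves stability.

It follows that $x_n-z(n)\to0$, and that a tail of $z$ is a complete $\epsilon'$-path for every $\epsilon'>\epsilon$. Proposition 1 now gives (7) and (8). ∎

**Remark 1.** Stability persists if any function with bounded gradient is added to $F$, because that gradient can be counted as part of $\epsilon_n$.

### 5.2 A stable o.d.e. is not enough

Convexity cannot be replaced by exponential stability of the mean o.d.e. The following example uses the six-edge cycle of Powell [13], and enlarges it by means of the bias.

**Proposition 2.** *There is $F:\mathbb R^3\to\mathbb R$ with Lipschitz gradient and $\langle x,\nabla F(x)\rangle\ge\|x\|^2/4$, for which a run of (1) satisfying (A1)–(A4) has $\epsilon_n\to0$ and $\|x_n\|\to\infty$.*

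*Proof.* Let $Q(x)=-(x_1x_2+x_2x_3+x_3x_1)$. Choose a smooth $\psi\ge1/8$ with $\psi(t)=t$ for $t\ge1/4$, and put $F(x)=\|x\|^2\psi(Q(x)/\|x\|^2)$. This function is homogeneous of degree two and smooth away from $0$. So $\nabla F$ is Lipschitz, and $\langle x,\nabla F\rangle=2F\ge\|x\|^2/4$.

Use no noise or delays, and put $u_k=(-1)^k\sqrt k$. Start at a large $k$. At the beginning of stage $k$, the three agents hold $u_k,u_{k+1},u_{k+2}$. The agent $i$ holding $u_k$ updates until its step-sizes in this stage sum to some $T_k\ge k$, with errors
$$\epsilon_n(i)=-\partial_iF(x_n)-(u_{k+3}-u_k)/T_k.$$
It thereby moves monotonically from $u_k$ to $u_{k+3}$.

During this stage, $Q=k+O(1)$ and $\|x\|^2\le3k+9$. So $F=Q$ nearby, and $|\partial_iF|=|u_{k+1}+u_{k+2}|\to0$. Hence $\epsilon_n\to0$, while $\|x_n\|^2\ge2k$. ∎

## 6 Amplification analysis

Let $\Gamma(d,\kappa)$ be the least constant such that
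$$\limsup_n\|x_n-x^*\|\le\Gamma(d,\kappa)\,\epsilon/\lambda_{\min}(A)\quad\text{a.s.}$$
for every run satisfying (A1)–(A4), and every quadratic whose Hessian $A$ is positive definite with condition number at most $\kappa$. Constant errors show that $\Gamma\ge1$. It is nondecreasing in $\kappa$, and also in $d$, since decoupled agents can be added.

### 6.1 The ratchet

Normalize $\epsilon=1$. For a basis $v_1,\dots,v_d$ of $\mathbb R^d$, put
$$w=\sum_ix(i)v_i,\qquad F(x)=\tfrac12\|w\|^2.$$
Then $\partial_iF=\langle v_i,w\rangle$ and $A=BB^T$, where $B$ has rows $v_i$.

A *move* of agent $i$ replaces $w$ by $w+\sigma tv_i$, with $\sigma=\pm1$ and $t>0$. It is *legal* if $\sigma\langle v_i,w\rangle<1$ at its endpoint, and hence along the whole segment.

For $T\subseteq[d]$, let $\mathcal R(T)$ be the set of vectors reachable from $0$ by finitely many legal moves of agents in $T$. This set is symmetric about $0$. Let $\Pi_T$ be the orthogonal projection onto $\{v_i:i\in T\}^\perp$.

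**Lemma 3.**

*(a) (Reset) From any $w$, the agents in $T$ can legally reach $\Pi_Tw+u$, for every $u\in\mathcal R(T)$.*

*(b) (Ratchet) Let $j\notin T$ and $u,u'\in\mathcal R(T)$. If $|t|\,\|\Pi_Tv_j\|^2<1+|\langle v_j,u\rangle|$, then $t\,\Pi_Tv_j+u'\in\mathcal R(T+j)$. At this point $x(j)=t$.*

*Proof.* (a) Exact minimization in one coordinate is legal. Cyclic exact minimization over $T$ is the Gauss–Seidel method for a positive definite matrix, so it converges to $\Pi_Tw$. Once the iterate is close enough, set the coordinates in $T$ to their limits one at a time. These moves are legal because the partial derivatives involved stay below $1$ in absolute value. Finally, the legality of moves by $T$ is invariant under translation by $\Pi_Tw$.

(b) By symmetry, assume that $t>0$ and $\langle v_j,u\rangle\le0$. Suppose we have reached $t'\Pi_Tv_j$, with $0\le t'<t$. By (a), we can go to $t'\Pi_Tv_j+u$. Let agent $j$ then advance by $\delta$. At the endpoint, its partial derivative is at most
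$$t\|\Pi_Tv_j\|^2-|\langle v_j,u\rangle|+\delta\|v_j\|^2.$$
This is less than $1$ for all $\delta\le\delta_0$, where $\delta_0>0$ does not depend on $t'$. A reset of $T$ leads to $(t'+\delta)\Pi_Tv_j$. Finitely many repetitions reach $t\,\Pi_Tv_j$, and (a) adds $u'$. ∎

**Lemma 4.** *Let $0\ne\sum_ix(i)v_i\in\mathcal R([d])$. For any step-sizes as in (A2), there is a run satisfying (A1)–(A4) with $\epsilon=1$ that has $x$ as a limit point. It has no noise, no delays, and one active agent at a time. If $na(n)\to\infty$, then also $\nu(n,i)/n\to1/d$ for every $i$.*

*Proof.* By Lemma 3(a), there is a closed polygon of legal moves through $0$ and $x$. Measure distances in the max-norm of the $x$-coordinates. Choose $\theta>0$, smaller than every edge length, such that:

- $\sigma\partial_iF\le1-\theta$ within distance $\theta$ of each edge, where $i$ and $\sigma$ are the agent and direction of that edge;
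- $\|\nabla F\|_\infty\le1$ within distance $\theta$ of $0$.

Near $0$, an agent can therefore *idle*, that is, update with error $-\partial_iF$.

To follow an edge, its agent updates with error $-\sigma$ until its coordinate reaches or passes that of the endpoint. An update of step-size $a$ advances it by between $\theta a$ and $Ca$, for a constant $C$.

Start at $0$, and let all agents idle equally often until $Ca\le\theta$ for all future step-sizes. Then follow the polygon repeatedly. By induction, each coordinate differs from its nominal value only by its latest overshoot. This is at most $\theta$ and tends to zero, so $x$ is a limit point.

After each round, let agents idle until all counters $\nu(n,i)$ agree. Then (A2) holds. Each edge uses a bounded sum of step-sizes. So if a round takes the common counter from $N$ to $N'$, then $\sum_{k=N}^{N'-1}a(k)$ is bounded. When $na(n)\to\infty$, this forces $N'/N\to1$, which proves the last claim. ∎

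### 6.2 Well-conditioned objectives

The first construction uses a phenomenon familiar from rounding error analysis [14, Chapter 8]. A well-conditioned triangular system can have exponential growth once the signs of its entries are ignored.

**Proposition 3.** *For $1<\kappa\le2$, we have $\Gamma(d,\kappa)\ge\frac16\,2^{(\kappa-1)^2d/288}$.*

*Proof.* Choose a power of two $m$ with $144\le(\kappa-1)^2m<288$. Let $W$ be an $m\times m$ Hadamard matrix, so that its entries are $\pm1$ and its norm is $\sqrt m$. Let $N$ have blocks $(2/m)W$ on the first block subdiagonal and zeros elsewhere, truncated to size $d$. Put $B=I+N$.

Then $\|N\|\le\eta:=2/\sqrt m\le(\kappa-1)/6$. Hence $\lambda_{\min}(A)\ge25/36$, and the condition number is at most
$$\Big(\frac{1+\eta}{1-\eta}\Big)^2\le1+6\eta\le\kappa.$$

Put $b_k=2^{\lfloor(k-1)/m\rfloor-1}$. We claim that $\mathcal R([k])$ contains the box $\prod_{j\le k}[-b_j,b_j]$ in the first $k$ coordinates of $w$. Use induction on $k$, noting that $\Pi_{[k-1]}v_k$ is the $k$th unit vector. In the first block, apply Lemma 3(b) with $u=0$. In later blocks, choose a corner $u$ of the previous box with
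$$\langle v_k,u\rangle=\sum_j|N_{kj}|\,b_j=b_k,$$
and apply Lemma 3(b) again. This proves the claim.

So a point with $x(d)=b_d\ge2^{d/m-2}$ is reachable, and Lemma 4 gives the bound. ∎

### 6.3 Ill-conditioned objectives

To match the upper bound, almost every agent must contribute a factor of order $\sqrt\kappa$. We use two auxiliary agents, shared among $m$ others. After each ratchet, they turn its displacement into a large partial derivative for the next agent.

**Proposition 4.** *Let $m,g\ge1$ be integers, and let $\kappa\ge128^2m$. Then*
$$\Gamma\big(g(m+2),\kappa\big)\ge\frac1{64}\Big(\frac1{700}\sqrt{\frac\kappa m}\Big)^{mg}.$$

*Proof.* Put $s=\sqrt{\kappa/m}/32\ge4$. Divide the agents into $g$ groups of size $m+2$, and $\mathbb R^d$ into $g$ orthogonal subspaces of that dimension. Each group has agents $P,Q,1,\dots,m$, and its subspace has an orthonormal basis $\mathbf e,\mathbf f,\mathbf e_1,\dots,\mathbf e_m$. Set
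$$v_P=s\sqrt m\,\mathbf e,\qquad v_Q=\sqrt m\,(\mathbf e+\mathbf f)+\tfrac18\mathbf e_m^-,\qquad v_j=s\,\mathbf e+\mathbf f+\mathbf e_j.$$
Here $\mathbf e_m^-$ is the vector $\mathbf e_m$ of the preceding group, and is zero for the first group.

*Conditioning.* Let $B_0$ be the matrix of one group, without the term $\mathbf e_m^-/8$. Then
$$\|B_0\|\le s\sqrt m+\sqrt{2m}+(s+1)\sqrt m+1\le3s\sqrt m .$$
Suppose that $\|B_0y\|\le1$. Row $P$ gives $|y_{\mathbf e}|\le1/(s\sqrt m)$. Row $Q$ then gives $|y_{\mathbf f}|\le5/(4\sqrt m)$. The other rows give $\|(y_1,\dots,y_m)\|\le13/4$. Hence $\|y\|\le4$.

The terms $\mathbf e_m^-/8$ together form a matrix of norm at most $1/8$. So the singular values of $B$ lie in $[1/8,\,4s\sqrt m]$. Thus $\lambda_{\min}(A)\ge1/64$, and the condition number is at most $1024s^2m=\kappa$.

*Starting a group.* Let $T$ consist of all earlier groups, and suppose that $t_0\mathbf e_m^-\in\mathcal R(T)$, with $t_0>0$. We have $\Pi_Tv_Q=\sqrt m(\mathbf e+\mathbf f)$ and $\langle v_Q,t_0\mathbf e_m^-\rangle=t_0/8$. So the ratchet for $Q$ reaches
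$$u_0=\frac{t_0}{16\sqrt m}(\mathbf e+\mathbf f).$$
In the first group, one legal move reaches this vector with $t_0=1$.

*One further agent.* Put $T_j=T\cup\{P,Q,1,\dots,j\}$. Suppose that $u_{j-1}\in\mathcal R(T_{j-1})$, and put $t_j=\langle v_j,u_{j-1}\rangle$. Perform three operations.

1. Since $\Pi_{T_{j-1}}v_j=\mathbf e_j$, the ratchet for $j$ reaches $t_j\mathbf e_j$.
2. The vectors of $\{P,j\}$ span the same plane as $\mathbf e$ and $\mathbf f+\mathbf e_j$. Resetting this pair leads to $t_j(\mathbf e_j-\mathbf f)/2$.
3. Resetting $T+Q$ removes the component along $\mathbf e+\mathbf f$. It leads to
$$u_j=t_j(\mathbf e-\mathbf f+2\mathbf e_j)/4\in\mathcal R(T_j).$$

Consequently $t_1=t_0(s+1)/(16\sqrt m)$ and $t_{j+1}=t_j(s-1)/4$. Since $4\sqrt m\le4^m$ and $s-1\ge3s/4$,
$$t_m\ge\frac{t_0}{4\sqrt m}\Big(\frac{s-1}4\Big)^m\ge t_0\Big(\frac{3s}{64}\Big)^m\ge t_0\Big(\frac1{700}\sqrt{\frac\kappa m}\Big)^m .$$
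The reachable vector $t_m\mathbf e_m$ starts the next group. In the last group, the $x$-coordinate of the last agent at this vector equals $t_m$. Lemma 4 completes the proof. ∎

### 6.4 Amplification theorem

**Theorem 2.**

*(a) For each $d\ge2$ there is $c_d>0$ such that, for all $\kappa>1$,*
$$c_d\,\kappa^{(d-2)/2}\le\Gamma(d,\kappa)\le d\,\kappa^{(d-2)/2}.$$

*(b) We have $\Gamma(d,\kappa)\le d\,\mathrm{Sp}(\kappa)^{d/2}$. Moreover, there is an absolute constant $c>0$ such that, for all $\kappa>1$,*
$$1+c\,\big(\mathrm{Sp}(\kappa)-1\big)\le\liminf_{d\to\infty}\Gamma(d,\kappa)^{2/d}\le\limsup_{d\to\infty}\Gamma(d,\kappa)^{2/d}\le\mathrm{Sp}(\kappa).$$

*The lower bounds hold for every step-size sequence in (A2), without noise or delays.*

*Proof.* Let $\mu$ and $L$ be the extreme eigenvalues of $A$. By (8),
$$\mu\limsup_n\|x_n-x^*\|\le\epsilon\sum_j\sqrt{\mu\,\mathcal H(A)/A_{jj}}.$$
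Since $\det A\ge L\mu^{d-1}$,
$$\frac{\mu\,\mathcal H(A)}{A_{jj}}=\frac{\mu\prod_{i\ne j}A_{ii}}{\det A}\le\kappa^{d-2}.$$
Also $\mu\le A_{jj}$, and the arithmetic–geometric mean inequality and Specht's inequality give
$$\mathcal H(A)\le\frac{(\operatorname{tr}A/d)^d}{\det A}\le\mathrm{Sp}(\kappa)^d.$$
This proves both upper bounds.

For the lower bound in (a), apply Proposition 4 with $g=1$ and $m=d-2$. When $d=2$ or $\kappa<128^2(d-2)$, the bound $\Gamma\ge1$ suffices.

For (b), put $\rho=\liminf_d\Gamma(d,\kappa)^{1/d}$. If $\kappa\le2$, Proposition 3 gives $\rho^2\ge1+(\kappa-1)^2(\log2)/144$, while $\mathrm{Sp}(\kappa)-1=O((\kappa-1)^2)$.

For $\kappa\ge\kappa_0$, a large absolute constant, apply Proposition 4 with $m=\lceil\log\kappa\rceil$ and $g\to\infty$. By monotonicity in $d$,
$$\rho\ge\Big(\frac{\sqrt{\kappa/m}}{700}\Big)^{m/(m+2)}\ge\frac{\sqrt{\kappa/m}}{700}\,\kappa^{-1/(m+2)}\ge\frac{\sqrt{\kappa/m}}{700\,e}.$$
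So $\rho^2\ge c'\,\mathrm{Sp}(\kappa)\ge2$ for an absolute $c'>0$, and hence $\rho^2\ge1+c'\,\mathrm{Sp}(\kappa)/2$. Monotonicity in $\kappa$ covers the range $[2,\kappa_0]$. ∎

**Remark 2.** Take $a(n)=(n+1)^{-\gamma}$ with $1/2<\gamma<1$. By Lemma 4, the lower bounds hold with every agent updating a fraction $1/d$ of the time in the limit. Equal update frequencies therefore give no protection by themselves. This does not conflict with [2], whose additional step-size conditions exclude these sequences.

## 7 Application: nonconvex A2PG

Let $F$ be $C^\infty$, and the sum of a strongly convex function with Lipschitz gradient and a function with bounded gradient. An example is the discounted cost of softmax policies in a finite cooperative problem, plus weight decay. We use two conditions, which Section 8 shows to be generic.

**(G1)** For each $S\subseteq[d]$, any compact connected set on which $\nabla_SF=0$ and the coordinates outside $S$ are constant is a single point.

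**(G2)** At each critical point, all principal minors of $\nabla^2F$ are nonzero.

The main task is to rule out the slow climbing seen in Proposition 2. The proof of the next lemma adapts the proof of Sard's theorem in [15].

**Lemma 5.** *Let $G(u,y)$ be $C^\infty$ on an open subset of $\mathbb R^m\times\mathbb R^k$, and let $\eta>0$. Let $Z$ be a set on which $\nabla_uG=0$ and $\|\nabla_yG\|_\infty<\eta$. Suppose that*
$$\eta\|y-y'\|_1\le|G(u,y)-G(u',y')|\quad\text{for all }(u,y),(u',y')\in Z.$$
*Then $G(Z)$ is Lebesgue null.*

*Proof.* Use induction on $m$. It suffices to argue locally.

First consider the points of $Z$ at which all $u$-derivatives of orders $1,\dots,m$ vanish. On a small cube around such a point, $\|\nabla_yG\|_\infty\le\theta\eta$ with $\theta<1$. For two such points in the cube, Taylor's theorem gives
$$|\Delta G|\le\theta\eta\|\Delta y\|_1+C\|\Delta u\|^{m+1}\le\theta|\Delta G|+C\|\Delta u\|^{m+1}.$$
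Divide the $u$-cube into $N^m$ equal cubes. The values of $G$ at these points then have outer measure $O(N^mN^{-m-1})$, which tends to zero. This also settles the case $m=0$.

Next fix $2\le r\le m$. Consider the points of $Z$ at which the lowest order of a nonzero $u$-derivative is $r$. Near one of them, choose a $u$-derivative $\phi$ of $G$ of order $r-1$ with $\partial\phi/\partial u_l\ne0$ for some $l$. The points considered lie in $\{\phi=0\}$, on which $u_l$ is a smooth function of the other variables.

Substitute this function into $G$. Because $\partial G/\partial u_l=0$ on $Z$, the remaining first derivatives at these points are unchanged. The induction hypothesis applies. ∎

**Lemma 6.** *Let $F$ be any $C^\infty$ function satisfying (G1). Let $K$ be a closed ball and $\delta>0$. There is $\epsilon_0>0$ such that every complete $\epsilon_0$-path in $K$ eventually stays within $\delta$ of a single critical point in $K$.*

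*Proof.* A *null sequence* is a sequence of $\epsilon_k$-paths $z^k$ in $K$, defined on compact intervals, with $\epsilon_k\to0$. The *rank* of a point is its number of nonzero partial derivatives.

*Step 0: a local obstruction.* Given $p\in K$, let $S=\{i:\partial_iF(p)=0\}$, and let $y$ denote the coordinates outside $S$. Put
$$\eta=\min_{j\notin S}|\partial_jF(p)|,\qquad\ell(x)=-\langle\nabla F(p),x\rangle,\qquad G=F+\ell,$$
with $\eta=1$ if $S=[d]$. Let $U$ be a closed ball around $p$ on which $\|\nabla G\|_\infty\le\eta/2$. A point of $U$ whose rank is at most that of $p$ satisfies $\nabla_SF=0$.

Along an $\epsilon$-path in $U$ with $\epsilon<\eta/2$, each coordinate $j\notin S$ moves against the sign of $\partial_jF(p)$. So forward increments satisfy $\Delta\ell\ge\eta\|\Delta y\|_1$.

We claim that no null sequence in $U$ admits times $t_k(c)$, nondecreasing in $c\in[0,h)$ for some $h>0$, with both of these properties:

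- Every cluster point of $z^k(t_k(c))$ satisfies $\nabla_SF=0$.
- For $c<c'$, the increments from $t_k(c)$ to $t_k(c')$ satisfy $\liminf_k\Delta F\ge0$ and $\liminf_k\Delta G\ge c'-c$.

Suppose otherwise. By Tychonoff's theorem, the maps $c\mapsto z^k(t_k(c))$ have a cluster point $c\mapsto x_c$ in the topology of pointwise convergence. For $c<c'$,
$$G(x_{c'})-G(x_c)\ge\max\{c'-c,\ \eta\|y_{c'}-y_c\|_1\}.$$
By Lemma 5, the set of values $G(x_c)$ is null. But $G(x_c)\mapsto c$ is a $1$-Lipschitz map from this set onto $[0,h)$. This contradiction proves the claim.

*Step 1: if the oscillation of $F$ along a null sequence tends to zero, so do the diameters of the paths.* Suppose not. Consider all null sequences with oscillation tending to zero and diameters bounded below. Let $X$ be the set of subsequential limits of points on them, and choose $p\in X$ of maximal rank. In the notation of Step 0, $\nabla_SF=0$ on $X\cap U$.

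Take such a sequence with points tending to $p$. Restrict it to subpaths in $U$ whose diameters are still bounded below. There are two cases.

If the total increment of $\ell$ tends to zero along a subsequence, take a Hausdorff limit of these paths. It is a nontrivial compact connected subset of $X\cap U$ on which $y$ is constant. This contradicts (G1).

Otherwise the increment is eventually at least some $h>0$. Let $t_k(c)$ be the first time at which $\ell$ has risen by $c$. These times contradict Step 0.

Equivalently, for each $\delta'>0$ there are $h,\epsilon_0>0$ such that every $\epsilon_0$-path in $K$ on which $F$ oscillates by at most $h$ has diameter at most $\delta'$.

*Step 2: along a null sequence, $F$ cannot rise by a fixed positive amount.* Call $p$ *rising* if it is the limit of the initial points of a null sequence along which $F$ never falls below its initial value, and ends at least some fixed $h>0$ above it. If the assertion fails, restarting the paths at minimizers of $F$ produces a rising point. Choose a rising point $p$ of maximal rank.

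Decrease $h$, and stop each path when $F$ has first risen by $h$. By Step 1, we may assume that the paths lie in $U$. For $c\in[0,h)$, let $t_k(c)$ be the last time at which $F$ exceeds its initial value by exactly $c$. The remainder of each path shows that the cluster points of $z^k(t_k(c))$ are rising. By maximality of rank, they satisfy $\nabla_SF=0$. Also $\Delta G\ge\Delta F=c'-c$. This contradicts Step 0.

*Step 3: conclusion.* Fix $\delta'>0$, and take $h$ from Step 1. By Step 2, if $\epsilon_0$ is small, $F$ rises by at most $h/2$ along any $\epsilon_0$-path in $K$. A complete path then has a tail on which $F$ oscillates by at most $h$. This tail has diameter at most $\delta'$.

For each $i$, the tail contains a point with $|\partial_iF|\le2\epsilon_0$. Otherwise $\partial_iF$ would keep its sign, and $\int\lambda_i=\infty$ would make $z_i$ unbounded. So $\|\nabla F\|=O(\epsilon_0+\delta')$ on the tail. Taking $\delta'$ and $\epsilon_0$ small, the lemma follows by compactness of $K$. ∎

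**Theorem 3.** *Let $F$ be as at the start of this section and satisfy (G1) and (G2). There are $\epsilon_0,C>0$, depending only on $F$, with the following property. Under (A1)–(A4) with $\epsilon<\epsilon_0$, almost surely there is a critical point $x^*$ such that*
$$\limsup_n\|x_n-x^*\|\le C\epsilon.$$
*If $x^*$ is a local minimum, then (8) holds with $A=\nabla^2F(x^*)$ and with $\epsilon+O(\epsilon^2)$ in place of $\epsilon$.*

*Proof.* Take $\epsilon_0\le1$. By Theorem 1 and Remark 1, the iterates, and the curve $z$ of Lemma 2, eventually lie in a ball $K$ that depends only on $F$. A tail of $z$ is a complete $\epsilon'$-path for every $\epsilon'>\epsilon$. By (G2), $K$ contains finitely many critical points. By Lemma 6, for one of them the radius $\varrho=\limsup_t\|z(t)-x^*\|$ is below any prescribed constant, provided $\epsilon_0$ is small.

Let $A=\nabla^2F(x^*)$ and $Q(x)=\frac12x^TAx$. By (G2), $Q$ satisfies (G1) and its only critical point is $0$. Lemma 6 gives $\epsilon_1>0$ such that complete $\epsilon_1$-paths of $Q$ in the ball of radius $2$ eventually have norm at most $1/2$.

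Suppose that $\varrho>0$. By Taylor's theorem, a tail of $(z-x^*)/\varrho$ is a complete $(\epsilon'/\varrho+C_1\varrho)$-path of $Q$ in that ball, with $C_1$ depending only on $F$. Its norm has upper limit $1$, so $\epsilon'/\varrho+C_1\varrho>\epsilon_1$. Choose $\epsilon_0$ so that $C_1\varrho\le\epsilon_1/2$, and let $\epsilon'\downarrow\epsilon$. This gives $\varrho\le2\epsilon/\epsilon_1$.

At a local minimum, $A$ is positive definite. A tail of $z-x^*$ is an $(\epsilon'+O(\epsilon^2))$-path of $Q$, so Proposition 1 gives the last claim. ∎

## 8 Verifiability of (G1) and (G2)

Both conditions hold almost surely once each agent adds an arbitrarily small random regularizer in its own parameter. For $c\in\mathbb R^{d\times(d+1)}$, put
$$F_c(x)=F(x)+\sum_{i=1}^d\int_0^{x_i}e^{-t^2}P_i(t)\,dt,\qquad P_i(t)=\sum_{r=0}^dc_{ir}t^r.$$
The added term has bounded gradient, so $F_c$ remains in the class of Section 7.

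**Proposition 5.** *For every $C^\infty$ function $F$ and Lebesgue-almost every $c$, the function $F_c$ satisfies (G1) and (G2).*

*Proof.* We use the parametric transversality theorem [16]: if $\Phi(u,c)$ is smooth and its derivative in $c$ is everywhere onto, then $0$ is a regular value of $\Phi(\cdot,c)$ for almost every $c$.

*(G1).* Fix $S$ and $i_0\in S$. Consider $d$-tuples of points that agree outside $S$ and have distinct $i_0$-coordinates. For each $i\in S$, also fix which of the points share their $i$-coordinate. Let $N$ be the number of distinct coordinate values, summed over $i\in S$. These tuples form a manifold of dimension $N+d-|S|$.

For each $i\in S$ and each distinct value of coordinate $i$, impose $\partial_iF_c=0$ at the first point carrying that value. By Lagrange interpolation, the derivative of these $N$ equations in $c$ is onto. So for almost every $c$, their solution set is empty or a manifold of dimension $d-|S|<d$. Its projection onto the $d$ values of coordinate $i_0$ is null in $\mathbb R^d$.

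There are finitely many choices of $S$, $i_0$ and coincidence pattern. A set violating (G1) would project onto a nontrivial interval $I$ in some coordinate $i_0\in S$. The corresponding null sets would then cover all points of $I^d$ with distinct entries, which is impossible.

*(G2).* Solve $\nabla F_c(x)=0$ for the coefficients $c_{i0}$, in terms of $x$ and the remaining coefficients $c'$. After this substitution,
$$\nabla^2F_c(x)=\nabla^2F(x)+\operatorname{diag}\big(e^{-x_i^2}P_i'(x_i)+2x_i\partial_iF(x)\big).$$
Each principal minor is a nonzero polynomial in $(c_{i1})_i$. So it vanishes only on a null set of pairs $(x,c')$. The smooth map $(x,c')\mapsto c$ acts between spaces of equal dimension, and therefore sends this set to a null set. ∎

## 9 Summary and conclusions

For strongly convex objectives, biased A2PG is stable with no relation between the agents' clocks. Its worst-case accuracy, however, depends strongly on synchronization. The factor $\sqrt d$ of a common clock becomes exponential in $d$ for every $\kappa>1$, and is of exact order $\kappa^{(d-2)/2}$ for quadratics in fixed dimension. For generic regularized nonconvex objectives, the limiting error remains linear in the bias.

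The lower bounds are worst-case statements. They use very long schedules that are coordinated with the errors, and they do not describe independent random clocks. For non-quadratic strongly convex objectives in fixed dimension, the bound (7) exceeds our lower bound by one factor of $\sqrt\kappa$. We have not closed that gap, nor found the exact growth rate at a fixed $\kappa$. Theorem 3 does not exclude saddle points.
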